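# The Price of Compression in Learning Regular Halfspace Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to learn a halfspace when every sample is compressed to $b$ bits. For every margin distribution, the logarithm of the optimal sample size is of order $\min\{I,(I^4/b)^{1/3}\}$, where $I$ is an explicit integral of the robust factor. This holds up to additive logarithmic terms and a constant rescaling of the accuracy. The lower bound applies to all encoders, linear or not, and to all learners. It is attained by a perceptron that receives only signs of random projections. In the linearly non-separable case the exponent becomes $\min\{J,J^2/b\}$ for a second integral $J$. Finally, we show that choosing the encoders adaptively in a few rounds does not improve on the Johnson-Lindenstrauss dimension.

## 1 Introduction

In *compressed learning*, the learner receives a short random summary of each sample in place of the sample itself. A short summary is cheap to store and to transmit, and it limits what is disclosed about its owner. Both benefits grow as the summary shrinks. One would therefore like to know, for every summary length, how much data is needed to recover the concept in the original space.

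Two lines of work bear on this question. The first gives sufficient conditions. Arriaga and Vempala [1] show that a halfspace with margin $\ell$ remains learnable after a random projection to about $1/\ell^2$ dimensions. Lv et al. [13] replace the margin by the *robust factor* $\phi$, which describes the whole margin distribution, and argue that it governs the difficulty of compressed learning. These results do not cover summaries too short to preserve margins. Nor do they say whether another kind of summary could do better.

The second line gives necessary conditions, in the model of Ben-David and Dichterman [3], where the learner receives $b$ arbitrary bits about each sample. The closest result to ours is due to Dagan and Feldman [6]. They prove that a non-interactive learner for margin $\ell$ needs either $b=\Omega(\ell^{-0.39})$ bits or $\exp(\Omega(\ell^{-0.39}))$ samples. This gives no bound for $b$ between $\ell^{-0.4}$ and $\ell^{-2}$. They leave lower bounds for several rounds as an open problem.

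In this paper, we determine the whole trade-off between bits and samples, for every robust factor. For margin $\ell$ and fixed accuracy, the optimal sample size is
$$\exp\Big(\Theta\big(\min\{\ell^{-1/2},\,(b\ell^2)^{-1/3}\}\big)\Big)$$
up to a factor polynomial in $1/\ell$. Learning thus remains possible far below the Johnson-Lindenstrauss dimension, and random projection is an optimal summary at every length. We find the corresponding trade-off for non-separable data. We also prove that polynomially many samples require $b\ge\ell^{-2+o(1)}$ even with $o(\log(1/\ell))$ adaptive rounds.

Several ingredients come from earlier work. Moment matching along a hidden direction is used in [6, 7]. Hypercontractive bounds on short messages appear in [8, 10], and the duality between moment matching and polynomial approximation is developed in [15]. Unbiased estimates of polynomials from independent noisy copies are used in [5, 16], and Gaussian sign measurements in [14]. Our weight function is a fast decreasing polynomial in the sense of [12].

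## 2 Preliminaries

Samples $(x,y)\in S^{n-1}\times\{-1,+1\}$ are drawn independently from an unknown distribution $\mathcal D$. We write $z=yx$ and $\mathrm{err}(f)=\Pr\{f(x)\ne y\}$. Except in Section 5, $y=\operatorname{sign}(w\cdot x)$ for an unknown unit vector $w$. The letters $c,C$ denote positive absolute constants unless stated otherwise. For a signed measure, $\|\cdot\|$ is the total variation norm.

### 2.1 Regular Concepts

The robust factor of a pair $(w,\mathcal D)$ at level $s$ is the supremum of all $\ell\in[0,1]$ with $\Pr\{|w\cdot x|\le\ell\}\le s$ [13]. We fix a nondecreasing function $\phi:(0,1)\to(0,1/2]$.

**Definition 1 ($\phi$-regular concepts).** *The pair $(w,\mathcal D)$ is $\phi$-regular if its robust factor is at least $\phi$. Equivalently,*
$$\Pr\{|w\cdot x|<\phi(s)\}\le s\quad\text{for all } s\in(0,1).\tag{1}$$

### 2.2 Compression Schemes

**Definition 2 (encoders and schemes).** *Let $b\ge1$ be an integer. A $b$-encoder maps a sample to a random message $o$ from a countable set, with probabilities satisfying*
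$$\sum_o\sup_{x,y}p(o\mid x,y)\le 2^b.\tag{2}$$
*A scheme draws a seed, independent of the data, which specifies a $b$-encoder for each of $m\ge1$ samples. From the seed and the messages it outputs an arbitrary classifier on $S^{n-1}$.*

Condition (2) says that the maximal leakage [11] is at most $b$ bits. It holds for every $b$-bit message, such as a quantized random projection, whether or not the samples share one matrix. It also holds for every $(b\ln2)$-locally private encoder, meaning one whose message probabilities change by a factor of at most $2^b$ when the sample changes. It is preserved when the input first passes through a randomized map.

We denote by $m(\phi,b,\epsilon)$ the least $m$ such that, in every dimension $n$, some scheme achieves error at most $\epsilon$ with probability at least $2/3$ on all $\phi$-regular pairs.

### 2.3 Spherical Harmonics

Let $n\ge3$. For $u\in S^{n-1}$, let $U_{u,t}$ be the uniform distribution on $\{z\in S^{n-1}:u\cdot z=t\}$. Let $\lambda_n$ be the law of $u\cdot z$ for uniform $z$. We use the Funk-Hecke and Laplace formulas [2] and hypercontractivity [9] in the following form.

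**Theorem 3 ([2, 9]).** *Let $f=\sum_kf_k$ be the spherical harmonic expansion of $f\in L^2(S^{n-1})$, with respect to the uniform probability measure. Then $\|f_k\|_p\le(p-1)^{k/2}\|f_k\|_2$ for $p\ge2$, and, as functions of $u$ in $L^2$,*
$$\int f\,dU_{u,t}=\sum_kG_k(t)f_k(u),\qquad G_k(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^k.$$
*Here $\xi$ is a coordinate of a uniform point of $S^{n-2}$. The $G_k$ are polynomials of degree $k$, orthogonal with respect to $\lambda_n$.*

## 3 Margin Integrals

In this section, we define the two quantities through which the robust factor enters our bounds.

**Definition 4 (margin integrals).** *For $0<\epsilon<1$, let*
$$I(\epsilon)=\int_\epsilon^1\frac{ds}{s\sqrt{\phi(s)}},\qquad J(\epsilon)=\int_\epsilon^1\frac{ds}{s\,\phi(s)}.$$

*Example 5 (robust concepts).* If $\phi\equiv\ell$, then $I(\epsilon)=\ln(1/\epsilon)/\sqrt\ell$ and $J(\epsilon)=\ln(1/\epsilon)/\ell$.

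*Example 6 (polynomial robust factors).* If $\phi(s)=s^\alpha/2$ with $\alpha>0$, then $I(\epsilon)=\Theta(\epsilon^{-\alpha/2})$ and $J(\epsilon)=\Theta(\epsilon^{-\alpha})$ as $\epsilon\to0$. The learnability result of [13] assumes $\alpha<1/4$. We need no such restriction.

The proofs use a dyadic form of these integrals. For $0<\eta<1$, let $h$ be the largest integer with $2^h\eta<1$, and put
$$\gamma_i=\phi(2^i\eta)\quad(0\le i\le h),\qquad \iota(t)=\#\{1\le i\le h:\gamma_i\le t\}.\tag{3}$$
Since $\phi$ is monotone, for $\eta<1/2$ we have
$$I(2\eta)\le\sum_{i=1}^h\gamma_i^{-1/2}\le\sum_{i=0}^h\gamma_i^{-1/2}\le\tfrac32I(\eta/2).\tag{4}$$
The same holds with $J$ and $\gamma_i^{-1}$. By (1), $\Pr\{\iota(|w\cdot x|)=i\}\le2^{i+1}\eta$ for every $i$. Hence
$$\mathbb E\,4^{-\iota(|w\cdot x|)}\le4\eta.\tag{5}$$

## 4 Learning Regular Halfspace Concepts from Few Bits

We state the trade-off and its consequences first. The proofs follow in Section 4.2.

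### 4.1 Main Results

Put $\Psi(I,b)=\min\{I,(I^4/b)^{1/3}\}$.

**Theorem 7.** *For every $\phi$, every $b\ge1$ and every $0<\epsilon<1/12$,*
$$\epsilon^2\exp\big(c\,\Psi(I(12\epsilon),b)\big)\ \le\ m(\phi,b,\epsilon)\ \le\ \Big(\frac{I(\epsilon/30)}{\epsilon}\Big)^{C}\exp\big(C\,\Psi(I(\epsilon/30),b)\big).$$
*The lower bound already holds in dimension $O(b+I(12\epsilon))$. The upper bound is achieved with messages that have at most $b$ bits and are $(b\ln2)$-locally private. Its learner outputs a halfspace and uses a number of arithmetic operations polynomial in $n$, $b$ and the sample size.*

Examples 5 and 6 give the following consequences at once.

**Corollary 8.** *(a) Let $\phi\equiv\ell$, fix $\epsilon<1/12$, and let $\ell\to0$. Then*
$$\ln m=\Theta\big(\min\{\ell^{-1/2},(b\ell^2)^{-1/3}\}\big)\pm O(\ln(1/\ell)).$$
*In particular, $m$ is polynomial in $1/\ell$ if and only if $b=\Omega(\ell^{-2}/\ln^3(1/\ell))$.*

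*(b) Let $\phi(s)=s^\alpha/2$, fix $\alpha>0$, and let $\epsilon\to0$. Then*
$$\ln m=\Theta\big(\min\{\epsilon^{-\alpha/2},(b\epsilon^{2\alpha})^{-1/3}\}\big)\pm O(\ln(1/\epsilon)).$$
*In particular, $m$ is polynomial in $1/\epsilon$ if and only if $b=\Omega(\epsilon^{-2\alpha}/\ln^3(1/\epsilon))$.*

When $b$ is much smaller than $1/\ell^2$, a perceptron cannot tell whether it errs on a compressed sample. We replace the indicator of a mistake by a polynomial of degree about $I$, which can be estimated without bias. The variance of this estimate produces the exponent $\Psi$. The lower bound shows that polynomials of this kind are essentially all that a $b$-encoder can measure.

### 4.2 Proofs

We begin with the encoder, which depends on a degree $d\ge1$. Let $k=\max\{d,b-1\}$. For each sample, the seed contains fresh standard Gaussian vectors $g_0,\dots,g_k$. Given a unit vector $z$, compute the signs of $g_j\cdot z$ and flip each independently with probability $1/3$.

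- If $b>d$, the message is the resulting string $\beta\in\{\pm1\}^{k+1}$. Put $W=1$.
- If $b\le d$, the seed also contains a fresh uniform string $\beta\in\{\pm1\}^{k+1}$. The message $o\in\{0,1\}$ is the indicator that the resulting string equals $\beta$, flipped with probability $1/3$. Put $W=2^{k+1}(3o-1)$.

Both encoders have the length and privacy claimed in Theorem 7. We have $|W|\le W_0$, where $W_0=1$ in the first case and $W_0=2^{d+2}$ in the second.

The learner forms $Z_j=3\sqrt{\pi/2}\,\beta_jg_j$. Given $z$, these vectors are i.i.d. and satisfy $\mathbb E(v\cdot Z_j)^2\le15\|v\|^2$. Their mean is $z$ in the first case and $0$ in the second. For any integrable $F$, the conditional mean of $W\,F(Z_0,\dots,Z_k)$ in the second case equals its value in the first case with the same $k$.

**Lemma 9.** *Let $P$ be a polynomial of degree at most $k$. Let $\hat P$ be the unique symmetric multi-affine function on $\mathbb R^k$ with $\hat P(t,\dots,t)=P(t)$. If $X_1,\dots,X_k$ are i.i.d. with mean $t$ and $\mathbb EX_1^2\le15$, then, with $0^0=1$,*
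$$\mathbb E\hat P(X)=P(t),\qquad\mathbb E\hat P(X)^2\le\sum_{j=0}^k\Big(\frac{P^{(j)}(t)}{j!}\Big)^2\Big(\frac{15j}{k}\Big)^j.$$

*Proof.* By uniqueness and Taylor's formula,
$$\hat P(X)=\sum_j\frac{P^{(j)}(t)}{j!}\binom kj^{-1}\sum_{|A|=j}\ \prod_{i\in A}(X_i-t).$$
The products are mutually orthogonal, and each has second moment at most $15^j$. Now use $\binom kj\ge(k/j)^j$. ∎

Let $K_d$ be the polynomial of degree $d-1$ defined by $K_d(\sin^2\theta)=\sin^2(d\theta)/(d\sin\theta)^2$. It satisfies $K_d(0)=1$. Its zeros are $\sin^2(j\pi/d)$ for $1\le j<d$, and
$$0\le K_d(t)\le\min\{1,1/(d^2t)\}\quad\text{on }[0,1].\tag{6}$$

**Lemma 10.** *Let $0<\eta<1/2$ and $\gamma_0=\phi(\eta)$. There is a polynomial $\omega$ of degree $d$, with $\gamma_0^{-1/2}\le d\le3I(\eta/2)$, such that:*

*(a) $0\le\omega\le1$ on $[0,1]$, and $\omega\ge1$ on $[-1,0]$;*

*(b) $\mathbb E\,\sup\{t\,\omega(t):|w\cdot x|\le t\le1\}\le\gamma_0\eta$ for every $\phi$-regular pair;*

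*(c) $|\omega^{(j)}(t)|/j!\le\max\{1,\omega(t)\}\,(ed/j)^{2j}$ for $j\ge1$ and $|t|\le1$.*

*Proof.* In the notation (3), let $d_i=\lceil2/\sqrt{\gamma_i}\rceil$ and $\omega=\prod_{i=0}^hK_{d_i}$. The bounds on the degree follow from $d\ge d_0-1$ and (4). We can write $\omega(t)=\prod_l(1-t/t_l)$ with all $t_l\in(0,1]$. Together with (6), this gives (a).

On $[0,1]$ we have $tK_{d_0}(t)\le\gamma_0/4$, and $K_{d_i}(t)\le1/4$ when $t\ge\gamma_i$. Hence $t\,\omega(t)\le(\gamma_0/4)4^{-\iota(t)}$, and (b) follows from (5).

For $t\in[0,1]$, V. Markov's inequality [4] gives $|\omega^{(j)}(t)|\le2^jd^{2j}/(2j-1)!!$. Therefore $|\omega^{(j)}(t)|/j!\le(2d)^{2j}/(2j)!\le(ed/j)^{2j}$. For $t\le0$, the ratio $|\omega^{(j)}(t)|/(j!\,\omega(t))$ is the $j$-th elementary symmetric function of the positive numbers $1/(t_l-t)$. It is largest at $t=0$, which proves (c). ∎

The polynomial $\omega$ is exponentially large for negative $t$, so its estimate must be clipped.

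**Lemma 11.** *Let $V\ge1$ and $0<\delta\le1/2$. Put $M=V/\delta$, $\Lambda=100V^3M^2/\delta$ and $\psi(Y)=\min\{Y+Y^2/M,\Lambda\}$, so that $|\psi|\le\Lambda$. Suppose that $\mathbb EY=a\ge0$ and $\mathbb EY^2\le V\max\{1,a^2\}$. Then $|\mathbb E\psi(Y)-a|\le\delta$ if $a\le1$, and $\mathbb E\psi(Y)\ge1/2$ if $a\ge1$.*

*Proof.* We have $Y-Y^2/\Lambda\le\psi(Y)\le Y+Y^2/M$. This settles all $a\le10VM$. For larger $a$, the Cauchy-Schwarz inequality gives $\Pr\{Y\ge a/2\}\ge1/(4V)$. On this event $\psi(Y)\ge5VM$, and $\psi\ge-M/4$ everywhere. Hence $\mathbb E\psi(Y)\ge M$. ∎

The next two statements are the tools for the lower bounds. For a signed measure $\Delta$ on $[-1,1]$, write $\Delta^u=\int U_{u,t}\,\Delta(dt)$.

**Proposition 12.** *Let $q\ge1$ be an integer, $0<\rho\le1/e$ and $B=b+\lceil q\ln(1/\rho)\rceil$. Assume that $L>0$ satisfies*
$$L\sqrt{B/q}+\sqrt{B/(n-1)}\le\rho/e.\tag{7}$$
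*Let $\Delta=\Delta_0-\chi\lambda_n$, where $\chi\in\{0,1\}$ and $\Delta_0$ is supported in $[-L,L]$. Suppose that $\Delta$ annihilates all polynomials of degree at most $q$. Then for every $b$-encoder on $S^{n-1}$ and uniform $u$,*
$$\mathbb E_u\sum_o\Big|\int p(o\mid z)\,\Delta^u(dz)\Big|\le(2\|\Delta\|+\chi)\rho^q.$$

*Proof.* Let $\bar p(o)$ be the probability of $o$ for uniform $z$. Call $o$ *rare* if $\bar p(o)\le e^{-B}\sup_zp(o\mid z)$. By (2), the rare messages have total $\bar p$-mass at most $2^be^{-B}\le\rho^q$. Since $\mathbb E_uU_{u,t}$ is uniform for each $t$, they contribute at most $\|\Delta\|\rho^q$.

For any other message, $f=p(o\mid\cdot)/\bar p(o)$ has mean one and $0\le f\le e^B$. For $1\le k\le B$, apply Hölder's inequality and Theorem 3 with exponent $p=1+B/k$:
$$\|f_k\|_2^2=\langle f,f_k\rangle\le e^{B/p}\|f_k\|_p\le e^k(B/k)^{k/2}\|f_k\|_2.$$
Next, $\mathbb E\xi^{2l}\le(2l-1)!!/(n-1)^l$, so $\|\xi\|_l\le\sqrt{l/(n-1)}$. Also $|t+\mathrm i\sqrt{1-t^2}\,\xi|\le\min\{1,|t|+|\xi|\}$. Hence
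$$|G_k(t)|\le\big(L+\sqrt{l/(n-1)}\big)^l\qquad(|t|\le L,\ 1\le l\le k).$$
For $q<k\le B$, take $l=k$. Then (7) gives $|G_k(t)|\,\|f_k\|_2\le\rho^k$. For $k>B$, take $l=B$, which gives $|G_k(t)|\le(\rho/e)^B$. Note also that $\sum_k\|f_k\|_2^2\le e^B$ and $B>q$.

Now $\int G_k\,d\Delta$ vanishes for $k\le q$ and equals $\int G_k\,d\Delta_0$ for $k>q$. By Theorem 3,
$$\mathbb E_u\Big(\int f\,d\Delta^u\Big)^2\le\|\Delta_0\|^2\Big(\sum_{k>q}\rho^{2k}+\rho^{2B}\Big)\le\|\Delta_0\|^2\rho^{2q}.$$
Take square roots, multiply by $\bar p(o)$ and sum. Since $\|\Delta_0\|\le\|\Delta\|+\chi$, the proposition follows. ∎

**Lemma 13.** *Let $0<\tau_0\le\dots\le\tau_H\le L/4$ and $q\le\frac1{50}\sum_{i=1}^H\sqrt{L/\tau_i}$. There are signed measures $\nu_i$ on $[\tau_i,L]$ with $\|\nu_i\|\le2^i$ such that $P(0)=\sum_{i=0}^H\int P\,d\nu_i$ for all polynomials $P$ of degree at most $q$.*

*Proof.* By the Hahn-Banach and Riesz representation theorems, it suffices to show that $|P(0)|\le1$ whenever $|P|\le2^{-i}$ on $[\tau_i,L]$ for every $i$.

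Let $g(\theta)=P(\tau_0+(L-\tau_0)\sin^2\theta)$. Then $P(0)=g(\mathrm ia)$, where $a>0$ and $\sinh^2a=\tau_0/(L-\tau_0)$. The function $e^{2\mathrm iq\theta}g(\theta)$ is bounded and analytic in the upper half-plane. The Poisson inequality therefore gives
$$\ln|P(0)|\le2qa+\frac1\pi\int_{\mathbb R}\frac{a\ln|g(\theta)|}{a^2+\theta^2}\,d\theta.$$
Put $\theta_i=\sqrt{\tau_i/L}\le1/2$, so that $a^2\le\frac43\theta_i^2$. On the set $A_i=\{2\theta_i\le|\theta|\le3\theta_i\}$, the argument of $P$ is at least $L\sin^2\theta\ge\tau_i$. Hence $\ln|g|\le-\ln2\sum_{i\ge1}\mathbf 1_{A_i}$ on $\mathbb R$. The Poisson mass of $A_i$ is at least $6a/(31\pi\theta_i)$. Consequently
$$\ln|P(0)|\le a\Big(2q-\frac1{25}\sum_{i\ge1}\theta_i^{-1}\Big)\le0.\qquad∎$$

**Proof of Theorem 7, upper bound.** Let $\eta=\epsilon/15$. Take $\omega$ and $d$ from Lemma 10, and put $\delta=\gamma_0\eta/3$. By Lemmas 9 and 10(c), for inputs with mean $t\in[-1,1]$, the second moment of $\hat\omega$ is at most $\max\{1,\omega(t)^2\}$ times
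$$\sum_{j\ge0}\Big(\frac{15e^4d^4}{kj^3}\Big)^j\le\Big(\sum_{j\ge0}\frac{(15e^4d^4/k)^{j/3}}{j!}\Big)^3\le\exp\big(30(d^4/k)^{1/3}\big)=:V.$$
For both encoders, $VW_0\le C\exp(C\Psi(d,b))$. Take $\psi$ and $\Lambda$ from Lemma 11.

To remove the dependence on $n$, let the seed contain one $n'\times n$ matrix $R$ with independent $N(0,1/n')$ entries, where $n'=\lceil(5\Lambda/\delta)^2\rceil$. Write $\tilde z=Rz/\|Rz\|$ and $\tilde w=Rw/\|Rw\|$. Each of $Rw\cdot Rz-w\cdot z$, $\|Rw\|-1$ and $\|Rz\|-1$ has second moment at most $2/n'$. Hence
$$\mathbb E|\tilde w\cdot\tilde z-w\cdot z|\le5/\sqrt{n'}.\tag{8}$$

We apply the encoder to $\tilde z$. The learner starts from $v_1=0$. On the $i$-th sample it computes
$$F_i=W\,\psi\big(\hat\omega(v_i\cdot Z_1,\dots,v_i\cdot Z_k)\big)\,Z_0,$$
and lets $v_{i+1}$ be the projection of $v_i+\kappa F_i$ onto the unit ball. Here $\kappa=1/(\Gamma\sqrt m)$, where $\Gamma^2=15n'W_0^2\Lambda^2\ge\mathbb E\|F_i\|^2$ and $m=\lceil\Gamma^2/\delta^2\rceil$. It outputs the halfspace $R^Tv$, with $v$ chosen uniformly from $v_1,\dots,v_m$. The sample size is polynomial in $V$, $W_0$ and $d/\epsilon$, as required.

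Summing the inequalities
$$\|v_{i+1}-\tilde w\|^2\le\|v_i-\tilde w\|^2-2\kappa F_i\cdot(\tilde w-v_i)+\kappa^2\|F_i\|^2$$
gives $\frac1m\sum_i\mathbb E\,F_i\cdot(\tilde w-v_i)\le\delta$. Given $R$, $v_i$ and the $i$-th sample, the mean of $F_i$ is $\bar\omega\tilde z$. Here $\bar\omega=\mathbb E\psi(Y)$ for a variable $Y$ that satisfies the hypotheses of Lemma 11 with $a=\omega(v_i\cdot\tilde z)$.

The $i$-th sample is independent of $(R,v_i)$. So for a fresh sample $z$, with $t=v\cdot\tilde z$ and $t^*=w\cdot z\ge0$, inequality (8) and $|\bar\omega|\le\Lambda$ yield
$$\mathbb E\,\bar\omega\,(t^*-t)\le2\delta.$$
If $t\le0$, then $\bar\omega\ge1/2$, and so $\bar\omega(t^*-t)\ge t^*/2$. If $t>0$, then
$$\bar\omega\,(t^*-t)\ge\omega(t)(t^*-t)-\delta\ge-\sup_{t^*\le t'\le1}t'\omega(t')-\delta.$$
By Lemma 10(b), $\frac12\mathbb E[t^*\mathbf 1_{t\le0}]\le\gamma_0\eta+3\delta=2\gamma_0\eta$. Since $\Pr\{t^*<\gamma_0\}\le\eta$, the expected error is at most $5\eta=\epsilon/3$. Markov's inequality completes the proof. ∎

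**Proof of Theorem 7, lower bound.** Write $I=I(12\epsilon)$, $\Psi=\Psi(I,b)$ and $q=\lfloor\Psi/10^4\rfloor$. We prove that $m\ge\epsilon^2e^{\Psi/10^4}$. If $q<\log_2(1/\epsilon)$, this bound is less than one, so assume otherwise.

Put $L=\frac1{15}\sqrt{q/(b+q)}$ and $n=225(b+q)+1$. Then (7) holds with $\rho=1/e$. Use the notation (3) with $\eta=6\epsilon$, and let $\tau_i=4\gamma_i$. Note that $h\le q$. Since $I^4\ge\Psi^3(b+\Psi)/2$, we have $\sqrt L\,I\ge q^{1/4}\Psi^{3/4}/5\ge200q$. By (4),
$$\sum_{i=1}^h\sqrt{L/\tau_i}\ge100q.$$
The terms with $\tau_i>L/4$ contribute at most $2h\le2q$. Thus Lemma 13 applies to the remaining nodes $\tau_0,\dots,\tau_H$. Let $\nu^+$ and $\nu^-$ be the sums of the positive and of the negative parts of the resulting measures $\nu_i$.

For $u\in S^{n-1}$ and $\sigma\in\{\pm1\}$, we define a distribution $\mathcal D_{u,\sigma}$ in dimension $n+1$. Consider the measure
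$$3\epsilon\big[(\delta_0+\nu^-)\otimes\delta_\sigma+\nu^+\otimes\delta_{-\sigma}\big]\tag{9}$$
on pairs $(t,\zeta)$, where $\delta_a$ is the point mass at $a$. Its mass is at most $2^H\eta<1$. Given $(t,\zeta)$, let $z=(z',\zeta)/\sqrt2$ with $z'\sim U_{u,t}$. Put the remaining mass on $z=(u,0)$. Finally, let $y$ be an independent uniform sign and $x=yz$.

Let $w$ be the unit vector in the direction $(u,2\sigma\gamma_0)$. Then $w\cdot z$ is at least $\gamma_0$ on the component $t=0$, at least $(4\gamma_i-2\gamma_0)/2\ge\gamma_i$ on the component coming from $\nu_i$, and more than $1/2$ on the remaining mass. The component $t=0$ and those of $\nu_0,\dots,\nu_i$ have total mass at most $2^i\eta$. Since $\gamma_i<\phi(s)$ implies $2^i\eta<s$, the pair is $\phi$-regular.

On the component $t=0$, changing $\sigma$ has the same effect in distribution as replacing $z$ by $-z$, which reverses all labels. So the errors of any classifier under $\mathcal D_{u,+}$ and $\mathcal D_{u,-}$ sum to at least $3\epsilon$. No classifier succeeds for both.

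The two measures (9) differ by $\Delta\otimes(\delta_{+1}-\delta_{-1})$, where $\Delta=3\epsilon(\delta_0-\sum_i\nu_i)$. This measure is supported in $[0,L]$, has norm at most one, and annihilates polynomials of degree at most $q$. Fix the seed and let $u$ be uniform. Apply Proposition 12 once for each value of $\zeta$. The two laws of each message then have expected total variation distance at most $2e^{-q}$.

Adding the two success probabilities and averaging over the seed gives $4/3\le1+2me^{-q}$. Hence $m\ge e^q/6\ge\epsilon^2e^{\Psi/10^4}$. ∎

## 5 Linearly Non-separable Case

We now allow arbitrary labels. As in [13], let $w$ be a homogeneous linear classifier of minimal error, and assume that it satisfies (1). The learner must reach error $\mathrm{err}(w)+\epsilon$ with probability at least $2/3$. Let $m'(\phi,b,\epsilon)$ be the corresponding sample size, and put $\Psi'(J,b)=\min\{J,J^2/b\}$.

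**Theorem 14.** *For every $\phi$, every $b\ge1$ and every $0<\epsilon<1/24$,*
$$\epsilon^2\exp\big(c\,\Psi'(J(24\epsilon),b)\big)\ \le\ m'(\phi,b,\epsilon)\ \le\ \Big(\frac{J(c\epsilon)}{\epsilon}\Big)^C\exp\big(C\,\Psi'(J(c\epsilon),b)\big).$$
*The lower bound holds even when $w$ is Bayes optimal.*

For margin $\ell$, fixed accuracy and $b\ge1/\ell$, the exponent is $1/(b\ell^2)$. Label noise therefore cubes the exponent of the separable case.

*Proof of the upper bound.* Use (3) with $\eta=\epsilon/640$. Let $d_i=\lceil4/\gamma_i\rceil$ for $i\ge1$, and let $d_0=\sum_{i\ge0}\lceil4/\gamma_i\rceil$. Define
$$\omega(t)=\prod_{i=0}^hK_{d_i}(t^2/4),\qquad T(t)=\frac{\int_t^1\omega}{\int_{-1}^1\omega},\qquad P=5T-4T^2.$$
The even polynomial $\omega$ has degree at most $4d_0$, takes values in $[0,1]$ on $[-2,2]$, and has $\omega(0)=1$. Bernstein's inequality [4] gives $|\omega'|\le4d_0$ on $[-1,1]$, so $\int_{-1}^1\omega\ge1/(4d_0)$. By (6), $\int_t^2\omega\le(4/d_0)\,4^{-\iota(t)}$ for $0\le t\le2$.

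It follows that $|P|\le C$ on $[-2,2]$. Since $T(-t)=1-T(t)$, we also have on $[-1,1]$
$$0\le P(t)-\mathbf 1_{t\le0}\le5T(|t|)\le80\cdot4^{-\iota(|t|)}.$$
By (5), $\mathbb EP(w\cdot z)\le\mathrm{err}(w)+\epsilon/2$. By (4), the degree $d$ of $P$ is $O(J(\eta/2))$.

The trigonometric polynomial $P(2\cos\theta)$ is bounded on $\mathbb R$, so $|P(2\cos\theta)|\le Ce^{d|\mathrm{Im}\,\theta|}$. Hence $|P(t+\zeta)|\le Ce^{Cd|\zeta|}$ for $t\in[-1,1]$ and complex $\zeta$. Cauchy's estimate on a circle of radius $j/d$ gives $|P^{(j)}(t)|/j!\le(Cd/j)^j$ for $j\ge1$. In particular, $P$ is $Cd$-Lipschitz on $[-1,1]$. By Lemma 9, the second moment of $\hat P$ is at most $Ce^{Cd^2/k}$.

Project to dimension $n'=\lceil C(d/\epsilon)^2\rceil$ and encode as in Section 4.2. Put $\Phi(v)=\mathbb E_zP(v\cdot\tilde z)$, which bounds the error of $R^Tv$ from above. By (8) and Markov's inequality, $\Phi(\tilde w)\le\mathrm{err}(w)+5\epsilon/8$ with probability at least $5/6$.

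Take a net of $S^{n'-1}$ of size $(Cd/\epsilon)^{n'}$ on which the minimum of $\Phi$ is at most $\Phi(\tilde w)+\epsilon/8$. For each $v$ in the net, $W\hat P(v\cdot Z_1,\dots,v\cdot Z_k)$ is an unbiased estimate of $\Phi(v)$. Its second moment is at most $V'=C\exp(C\Psi'(d,b))$. With $O(V'n'\epsilon^{-2}\ln(d/\epsilon))$ samples, medians of means estimate all these values within $\epsilon/8$ with probability at least $5/6$. The minimizer of the estimates has error at most $\mathrm{err}(w)+\epsilon$. ∎

*Proof of the lower bound.* Write $J=J(24\epsilon)$, $\Psi'=\Psi'(J,b)$ and $q=\lfloor\Psi'/10^8\rfloor$. As before, we may assume that $q\ge\log_2(1/\epsilon)$. Define $L$ and $n$ from $q$ as in Section 4.2, and use (3) with $\eta=12\epsilon$.

Since $J^2\ge\Psi'(b+\Psi')/2$, we have $\sum_{i\ge1}L/(4\gamma_i)\ge LJ/4\ge100q$. Discard the terms smaller than $2$, and apply Lemma 13 with $L^2$ in place of $L$ and $\tau_i=16\gamma_i^2$. Transport each resulting measure by sending half of its mass at $\tau$ to $\sqrt\tau$ and half to $-\sqrt\tau$. This gives symmetric measures $\nu_i$ on $\{4\gamma_i\le|t|\le L\}$ with $\|\nu_i\|\le2^i$. Their sum reproduces $P(0)$ for all $P$ of degree at most $q$.

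Define $\mathcal D_{u,\sigma}$ and $w$ as before, but add to (9) the measure
$$3\epsilon\,(\nu^++\nu^-)|_{t>0}\otimes(\delta_{+1}+\delta_{-1}),$$
which does not depend on $\sigma$. The components up to index $i$ have mass at most $2^i\eta$, so (1) holds.

On $\{w\cdot z>0\}$, the added measure makes the law of $z$ dominate that of $-z$. Thus $w$ is Bayes optimal. The excess error of a classifier is then at least its error on the component $t=0$, and the two excess errors sum to at least $3\epsilon$. The two distributions differ exactly as in Section 4.2, so again $m'\ge e^q/6$. ∎

## 6 Adaptive Compression

A learner might hope to use early messages to design better projections for later samples. In an *$r$-round scheme*, the samples are split into $r$ batches, and each sample is encoded once. The $b$-encoders of a batch may depend on the seed and on all messages from earlier batches.

**Theorem 15.** *For every integer $q\ge1$ there is a constant $C_q$ with the following property. Suppose that, in every dimension, an $r$-round scheme with $m$ samples learns halfspaces of margin at least $\ell$ to error $C_q^{-r}$ with probability at least $2/3$. Then*
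$$m\ge C_q^{-r}\,(b\ell^2)^{-q/3}.$$

Take the target error to be any fixed positive power of $\ell$, and let $r=o(\log(1/\ell))$. Since $q$ is arbitrary, a sample size polynomial in $1/\ell$ forces $b\ge\ell^{-2+o(1)}$. By Theorem 7, one round already achieves this.

*Proof.* We chain $r+1$ hidden directions, so that each can be detected only after the preceding one is known.

*Parameters.* Put $C_0=2q3^q$, $K=1+4C_0$, and
$$n=\Big\lfloor\frac{K^{-2r}}{64(r+1)\ell^2}\Big\rfloor,\qquad L=\frac{C_0}{\sqrt n},\qquad\rho=\Big(\frac{C_1b}{n}\Big)^{1/3},$$
where $C_1=e^2(q+1)(C_0+2)^2$. If $n<e^3C_1b$, the claimed bound is at most one for large $C_q$. So assume that $\rho\le1/e$. Then $B\le(q+1)b/\rho$, and (7) holds.

*One-dimensional measures.* Let $\nu$ be uniform on $[\frac1{2\sqrt n},\frac1{\sqrt n}]$. The density of $\lambda_n$ is at least $c\sqrt n$ there, so $2\theta_0\nu\le\lambda_n$ for an absolute constant $\theta_0\in(0,1/2]$. Let $\lambda'$ be $\theta_0\nu$ plus the $q$-point Gauss quadrature of $\lambda_n-\theta_0\nu$. It is a probability measure with the same moments as $\lambda_n$ up to degree $q$.

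Each quadrature node equals $\int tQ^2/\int Q^2$, where $Q$ is its Lagrange polynomial and the integrals are against $\lambda_n-\theta_0\nu$. This measure lies between $\lambda_n/2$ and $\lambda_n$. By the Cauchy-Schwarz inequality and Theorem 3, the node has modulus at most $2n^{-1/2}\|Q\|_4^2/\|Q\|_2^2\le L$, with norms taken under $\lambda_n$. Thus $\lambda'$ is supported in $[-L,L]$.

Let $A$ be the polynomial of degree at most $q$ with $\int PA\,d\nu=P(0)$ for all $P$ of degree at most $q$. By scaling, the maximum $A_0\ge1$ of $|A|$ on the support of $\nu$ depends only on $q$. With $\theta=\theta_0/A_0$, the measure
$$\pi(ds,dt)=\nu(ds)\big(\lambda'(dt)-\theta A(s)\nu(dt)\big)$$
is nonnegative and has mass $1-\theta$. For $0\le i\le r$, define a probability measure on $\mathbb R^{i+1}$ by
$$\mu_i=\sum_{j=1}^i\theta^{j-1}\,\delta_0^{\otimes(j-1)}\otimes\pi\otimes\lambda'^{\otimes(i-j)}+\theta^i\,\delta_0^{\otimes i}\otimes\nu.$$
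Substituting the definition of $\pi$ gives
$$\mu_i-\mu_{i-1}\otimes\lambda'=\theta^i\,\delta_0^{\otimes(i-1)}\otimes(\delta_0-A\nu)\otimes\nu.\tag{10}$$

*The hard distribution.* Choose $u_1,\dots,u_{r+1}\in S^{n-1}$ independently and uniformly. To draw a sample, take $(t_1,\dots,t_{r+1})\sim\mu_r$ and independent $z_j\sim U_{u_j,t_j}$. Put $z=(z_1,\dots,z_{r+1})/\sqrt{r+1}$ and $x=yz$ for an independent uniform sign $y$.

Let $w$ be the unit vector in the direction $(u_1,K^{-1}u_2,\dots,K^{-r}u_{r+1})$. The first nonzero $t_j$ is at least $1/(2\sqrt n)$, and all later ones are at least $-L$. Since $L/(K-1)=1/(4\sqrt n)$,
$$w\cdot z\ge\frac{K^{-r}}{8\sqrt{n(r+1)}}\ge\ell.$$

*A reference process.* Fix the seed. In the reference process, batch $i$ is drawn with $\mu_{i-1}\otimes\lambda_n^{\otimes(r+1-i)}$ in place of $\mu_r$. A block with $t_j\sim\lambda_n$ is uniform on the sphere. So the law of batch $i$ depends only on $u_1,\dots,u_i$, and its encoders are independent of $u_i,\dots,u_{r+1}$.

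In particular, the output is independent of $u_{r+1}$, even given the other directions. Negating $u_{r+1}$ reverses the labels on the last component of $\mu_r$, which has mass $\theta^r$. Hence the reference output has true error below $\theta^r/2$ with probability at most $1/2$.

*Comparison.* Use (10) for the indices $i,\dots,r$, and then replace $\lambda'$ by $\lambda_n$ one coordinate at a time. This writes the difference between $\mu_r$ and the reference law of batch $i$ as a sum of at most $2r$ terms. Each term is a product of a signed measure $\Delta$ in some coordinate $j\ge i$ and a probability measure on the other coordinates. Here $\Delta$ is either $\theta^j(\delta_0-A\nu)$ or $\lambda'-\lambda_n$. Both have norm at most $2$ and satisfy the hypotheses of Proposition 12.

For each term, condition on the encoder and on all directions except $u_j$, and absorb the other blocks and the label into the encoder. Proposition 12 bounds the term by $5\rho^q$. Thus, on average over reference histories, the true and reference laws of each message have total variation distance at most $5r\rho^q$.

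Coupling the two processes message by message gives $2/3\le1/2+5rm\rho^q$. Hence $m\ge\rho^{-q}/(30r)$, which proves the theorem for large enough $C_q$. ∎

## 7 Conclusion

In this paper, we determine the cost in samples of compressing the training data of a halfspace to any given length. The margin distribution enters the exponent through one integral in the separable case and through another in the non-separable case. In both cases, signs of random projections attain the best exponent available to any encoder, up to constants.

Three questions remain open here. We have not determined the constants in the exponents. The learner of Section 5 searches a net and is not computationally efficient. Finally, Theorem 15 requires an error that decreases exponentially with the number of rounds, and we do not know the trade-off when the error is fixed and the number of rounds grows.
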